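# Exact Distillation of Langevin Dynamics as a Characterization of the Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) can be viewed as a finite-dimensional distillation of Langevin dynamics (LD), and for Gaussian targets the distillation can be exact. We ask when else it can be exact, allowing any smooth variational family and any smooth rule for updating its parameters. We prove that a family with a location parameter reproduces LD only if the target is Gaussian. The target need not be log-concave or belong to the family. Without a location parameter, a family can be tailored to any one target. But if it reproduces LD for two analytic targets whose log-ratio has a definite Hessian at some point, then both are Gaussian. We also classify the families that reproduce LD for all of their own members. Up to a fixed independent factor, they are Gaussian families whose covariances vary in a Jordan algebra. Position-dependent preconditioning produces no statistically new examples.

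## 1. Introduction

Approximate posterior inference is usually done by moving samples, as in Markov chain Monte Carlo, or by moving the parameters of a distribution, as in variational inference (VI). Hoffman & Ma (2020) showed that gradient-based versions of the two are closely related. The law of LD follows a gradient flow of the KL divergence (Jordan et al., 1998), and BBVI follows the same gradient after passing it through a parameterization. They note in a footnote that the nonparametric flow is tractable when the target and the initialization are Gaussian.

That case is now well understood. Lambert et al. (2022) analyze the projection of LD onto the Gaussians, and Yi & Liu (2023) show that BBVI with a linear scale matrix follows this projection. For a Gaussian target the projection discards nothing, so BBVI and LD have the same distribution at every time.

One might expect a richer family to do the same for a richer target. This paper asks: *for which targets and which variational families does distillation lose nothing?* We obtain three answers.

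- A finite-dimensional family with a location parameter reproduces LD for no non-Gaussian target (Theorem 1).
- Under analyticity and a curvature condition at one point, no finite-dimensional family of any kind reproduces LD for two targets unless both are Gaussian (Theorem 2).
- The families that reproduce LD for each of their own members can be listed, and each has a parameterization in which plain BBVI is exact (Theorem 3). Preconditioning adds no new likelihood-ratio structure (Theorem 4).

The closest earlier results that we know concern prescribed exponential families. Andersen et al. (1964) study which relaxation processes preserve the Gibbs family indexed by temperature. Brigo (2000) constructs drifts that keep a diffusion's law in a given exponential family. We assume no form for the family, and exponential structure is a conclusion.

Our use of commutators comes from nonlinear filtering (Brockett & Clark, 1980). There, Ocone (1981) showed by repeated bracketing with the generator that functions in a finite-dimensional estimation algebra are quadratic. In our problem the Lie algebra is not assumed finite-dimensional; only its orbit through a density is.

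## 2. Distillation as an Invariance Property

All densities below are smooth, strictly positive probability densities on $\mathbb R^d$. LD for a target $p$ is the diffusion $d\theta_t=\nabla\log p(\theta_t)\,dt+\sqrt2\,dW_t$. Its generator and Fokker–Planck operator are

$$\mathcal L_pf=\Delta f+\nabla\log p\cdot\nabla f,\qquad \mathcal F_pq=\Delta q-\nabla\cdot(q\nabla\log p).$$

They satisfy

$$\mathcal F_p(ph)=p\,\mathcal L_ph,\qquad \mathcal F_pq=q\,\mathcal L_q\log(q/p).\tag{1}$$

Since $p$ has finite mass, the diffusion does not explode (Grigor'yan, 2009, Theorem 11.8). Its law converges to $p$ from every initial density, by the spectral theorem and $L^1$ contraction.

A *family* is a collection of densities $q_\phi(\theta)$, jointly smooth in $(\phi,\theta)$, with $\phi$ in an open set $\Phi\subseteq\mathbb R^N$. The parameterization may be redundant or singular.

**Definition.** A family *distills* $p$ if there is a smooth vector field $v$ on $\Phi$ with the following property. For every $\phi_0$, the solution of $\dot\phi=v(\phi)$ exists for all $t\ge0$, and $q_{\phi_t}$ is the law at time $t$ of LD started from $q_{\phi_0}$.

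Plain BBVI in continuous time corresponds to $v=-\nabla_\phi\mathrm{KL}(q_\phi\|p)$. The definition also allows natural gradients, or any other smooth rule designed with full knowledge of $p$. Differentiating at $t=0$ gives

$$v(\phi)\cdot\nabla_\phi q_\phi=\mathcal F_pq_\phi.\tag{2}$$

In particular,

$$\mathcal F_pq_\phi\in\mathrm{span}\{\partial_{\phi_1}q_\phi,\dots,\partial_{\phi_N}q_\phi\}\quad\text{for every }\phi.\tag{3}$$

### 2.1. Preconditioning

Running LD with a position-dependent preconditioner $C(\theta)$ amounts to using the Riemannian metric $C(\theta)^{-1}$ (Girolami & Calderhead, 2011). This metric is complete if, for example, $C$ is bounded. Everything above makes sense on a complete connected Riemannian manifold, with densities taken relative to Riemannian volume. We use this generality in Section 4.5.

## 3. Implications

BBVI can depart from LD for two reasons. The Langevin direction may be available within the family but distorted by the parameterization, which is the tangent-field effect of Hoffman & Ma (2020). Or the direction may point out of the family. A better optimizer can repair the first problem but not the second.

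Our results show that the second problem is the rule, even when the family contains the target. A normalizing flow with an output bias may represent a non-Gaussian posterior perfectly, yet no optimizer makes it follow LD from every initialization. A Gaussian family fitted to a Gaussian target is therefore an unrepresentative test of how closely the two methods agree. A theory of their agreement on other targets needs an error term that survives when VI has no asymptotic bias.

## 4. Exactness of VI

Proofs are in the appendices.

### 4.1. "Open-Box" Distillation

Every target is distilled by a family built for it. Let $q_\phi$ be the law at time $\phi>0$ of one run of LD, and take $v=1$. So any obstruction must come from asking the family to serve more than one purpose.

### 4.2. "Black-Box" Distillation

A family has a *location parameter* if $\Phi=\mathbb R^d\times\Psi$ and $q_{b,\psi}(\theta)=q_{0,\psi}(\theta-b)$. Location-scale families, their finite mixtures, and flows with an output bias can all be written this way.

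**Theorem 1.** *A target is distilled by some family with a location parameter if and only if it is Gaussian.*

There are no tail or moment assumptions, and $N$ may be arbitrarily large.

### 4.3. Distillation of Two Targets

The next result assumes no structure in the family.

**Theorem 2.** *Let $p$ and $p'$ be real-analytic. Suppose that $\nabla^2\log(p'/p)$ is positive or negative definite at some point. Then some family distills both $p$ and $p'$ if and only if both are Gaussian.*

The curvature condition holds for a prior and its posterior when the observed information is positive definite somewhere. It also holds for a target with a nondegenerate mode and a tempered version of that target.

### 4.4. The Realizable Setting

Let $\mathcal J$ be a linear space of symmetric $d_1\times d_1$ matrices that contains $I$ and is closed under squaring. Such a space is a Jordan algebra. These spaces entered covariance modeling through Seely (1971) and Jensen (1988).

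Fix a subspace $\mathcal M\subseteq\mathbb R^{d_1}$ with $\mathcal J\mathcal M\subseteq\mathcal M$, a covariance $\Sigma_0$, and a density $\pi$. After a rigid motion, write $\theta=(y,z,u)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_3}$, where any block may be absent. The associated *Jordan family* consists of the densities

$$\mathcal N(y;m,\Sigma)\,\mathcal N(z;b,\Sigma_0)\,\pi(u),\qquad m\in\mathcal M,\quad 0\prec\Sigma\in\mathcal J,\quad b\in\mathbb R^{d_2}.\tag{4}$$

**Theorem 3.** *If a family satisfies (3) for every target $p$ in the family, then it is an open subset of a Jordan family.*

*Conversely, parameterize a Jordan family by $(m,b,A)$, where $A$ is an invertible $d_1\times d_1$ matrix, $\Sigma=\Pi(AA^\top)$, and $\Pi$ is Frobenius projection onto $\mathcal J$. Then the family distills each of its members, with $v=-\nabla_\phi\mathrm{KL}(q_\phi\|p)$.*

When $\mathcal J$ contains all symmetric matrices, the converse follows from Yi & Liu (2023).

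### 4.5. Preconditioned Langevin Dynamics

**Theorem 4.** *Suppose a family on a complete connected Riemannian manifold satisfies (3) for every target in the family. Then there is an open subset $\{\tilde q_\phi\}$ of a Jordan family with $d_3=0$ that has the same likelihood ratios. That is, for each $\phi_0$, the joint law of $(q_\phi/q_{\phi_0})_\phi$ under $q_{\phi_0}$ equals that of $(\tilde q_\phi/\tilde q_{\phi_0})_\phi$ under $\tilde q_{\phi_0}$.*

Nonconstant Gaussian log-likelihood ratios are unbounded. So on a compact manifold, such a family is a single distribution.

## 5. Examples

**Structured covariances.** Full, diagonal, block-diagonal, isotropic and symmetric circulant covariances form Jordan algebras. Kronecker and diagonal-plus-low-rank families are excluded by Theorem 3 whenever their dimension is less than that of their linear span. A Gaussian graphical model qualifies only if its graph is a disjoint union of cliques, because squaring connects vertices at distance two.

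**Mixtures.** A mixture of $k$ Gaussians distills every Gaussian target, because each component remains Gaussian. By Theorem 1 it distills none of its own non-Gaussian members.

**Densities with zeros.** Positivity cannot be dropped from Theorem 3. Let $q_s\propto h(\theta)e^{-|\theta|^2/2s}$, with $h\ge0$ a homogeneous polynomial of degree $k$. Then $\mathcal L_{q_s}|\theta|^2=2(d+k)-2|\theta|^2/s$ is a multiple of $\partial_s\log q_s$, so (3) holds. The choice $h=\prod_{i<j}(\theta_i-\theta_j)^2$ gives Dyson's eigenvalue dynamics.

## 6. Discussion

Under each of three ways of asking a family to be reusable, exact agreement with LD forces Gaussian structure. These results concern equality in continuous time. They give no lower bound on the size of the discrepancy, and they are consistent with the approximate agreement that Hoffman & Ma (2020) observe.

We also leave open whether analyticity and definiteness can be removed from Theorem 2. The natural conjecture is that any two targets distilled by a common family lie in a common Jordan family.

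## A. Proofs for arbitrary targets

We write $x$ for the state, $\Gamma(f,g)=\nabla f\cdot\nabla g$, and $X_f=\Gamma(f,\cdot)$. We use two elementary facts throughout. A finite-dimensional space of functions is closed under pointwise limits. Functions $h_0,\dots,h_N$ are linearly dependent exactly when $\det[h_i(x_j)]=0$ for all points $x_0,\dots,x_N$.

The full Gaussian family distills every Gaussian target, so only the forward directions of Theorems 1 and 2 need proof.

Call a linear differential operator $D$ with smooth coefficients *tangent* if $Dq_\phi=v\cdot\nabla_\phi q_\phi$ for some smooth vector field $v$ on $\Phi$. By (2), $\mathcal F_p$ is tangent whenever $p$ is distilled.

**Lemma 1.** *The tangent operators form a Lie algebra. If a density $q$ is a weak limit of members of the family, then $\{Dq:D\text{ tangent}\}$ has dimension at most $N$.*

**Proof.** Let $v,v'$ correspond to $D,D'$. Derivatives in $\phi$ commute with operators in $x$, so $v(v'q_\phi)=D'Dq_\phi$. Hence $[v,v']$ corresponds to $[D',D]$.

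Given tangent $D_0,\dots,D_N$, each $q_\phi$ satisfies $\sum c_iD_iq_\phi=0$ for some unit vector $c$. Along a sequence converging weakly to $q$, pass to a subsequence on which $c$ converges. The relation then passes to the limit in the sense of distributions. □

For $D=\sum_{|\gamma|\le m}a_\gamma\partial^\gamma$, let $\sigma_D(x,\xi)=\sum_{|\gamma|=m}a_\gamma(x)\xi^\gamma$ be its symbol of order $m$.

**Lemma 2.** *Suppose the family distills $p$ and $p'$, and let $f=\log(p'/p)$. Each of these collections spans a space of dimension at most $N$:*

*(a) $\sigma_D(x,\nabla f(x))$, over all tangent $D$;*

*(b) $\nabla^jf[\nabla f,\dots,\nabla f]$, $j\ge1$;*

*(c) $\mathcal L_p^jf$, $j\ge1$;*

*(d) $X_f^jf$, $j\ge1$.*

**Proof.** For $s\in[0,1]$ let $p_s\propto pe^{sf}$, which is normalizable by Hölder's inequality. We first show that $p_s$ is a weak limit of members.

Start from a member, and alternate LD for $p$ for time $(1-s)\epsilon$ with LD for $p'$ for time $s\epsilon$. The law stays in the family. Drive this process and LD for $p_s$ by the same Brownian path from the same initial point.

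Almost surely, the latter path is continuous on $[0,t]$. Along it, the integral of the switched drift minus $\nabla\log p_s$ tends to zero uniformly as $\epsilon\to0$. Both drifts are Lipschitz on a neighborhood of that path, so Grönwall's inequality shows that the switched path converges to it. Letting $\epsilon\to0$ and then $t\to\infty$ proves the claim.

If $D$ has order at most $m$, then $p_s^{-1}Dp_s$ is a polynomial in $s$ of degree at most $m$. Its $s^m$ coefficient is $\sigma_D(x,\nabla f)$. For tangent $D_0,\dots,D_N$, Lemma 1 gives

$$\det\big[(p_s^{-1}D_ip_s)(x_j)\big]=0\qquad(0\le s\le1).$$

The top coefficient $\det[\sigma_{D_i}(x_j,\nabla f(x_j))]$ must vanish, which proves (a).

The operator $B=\mathcal F_p-\mathcal F_{p'}$ is tangent, and $Bq=\nabla\cdot(q\nabla f)$. Its symbol is $\xi\cdot\nabla f$. Taking a commutator with $\mathcal F_p$ raises the order by one and applies $2\xi\cdot\nabla_x$ to the symbol. So (b) follows from (a).

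Finally, $\mathcal F_{p_s}=\mathcal F_p-sB$ is tangent and annihilates $p_s$. Write $\mathrm{ad}_D=[D,\cdot\,]$. By (1),

$$p_s^{-1}\big(\mathrm{ad}_{\mathcal F_{p_s}}^{\,j-1}B\big)p_s=\mathcal L_{p_s}^jf=(\mathcal L_p+sX_f)^jf.$$

Taking $s=0$ gives (c). Taking top coefficients in the determinant gives (d). □

**Lemma 3.** *Let $U\ne0$ be a homogeneous polynomial of degree $m\ge3$, and let $x_*$ maximize $|U|$ on the unit sphere. If $h$ is a homogeneous polynomial of degree $k\ge1$ with $h(x_*)\ne0$, then $X_U^jh$ is nonzero of degree $k+j(m-2)$ for every $j$.*

**Proof.** We have $\nabla U(x_*)=cx_*$ with $c=mU(x_*)\ne0$. On the line $tx_*$, the operator $X_U$ acts as $ct^{m-1}\partial_t$, and $h=h(x_*)t^k$. □

**Lemma 4.** *Let $W$ be spanned by smooth functions $f$ for each of which $\Gamma(f,W)$ is finite-dimensional. Then the restrictions of $W$ to some ball form a finite-dimensional space. This also holds on a Riemannian manifold.*

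**Proof.** Choose a point where $\{\nabla g(x):g\in W\}$ has maximal dimension. Choose spanning functions $f_1,\dots,f_k$ whose gradients form a basis there. By maximality they form a basis throughout a small ball. The kernel of $g\mapsto(\Gamma(f_i,g))_i$ has finite codimension, and its elements are constant on that ball. □

### A.1. Proof for "Black-Box" Distillation

**Proof of Theorem 1.** Write $p=e^{-V}$.

*Step 1: $V$ is an exponential polynomial.* Translating the location parameter shows that the family distills every $p(\cdot+a)$. Put $g_a=V-V(\cdot+a)$. Apply Lemma 2(a) with $f=g_{a'}$ and $D=\mathcal F_p-\mathcal F_{p(\cdot+a)}$. For each $a'$, it shows that the functions $\Gamma(g_a,g_{a'})$, $a\in\mathbb R^d$, span a finite-dimensional space.

By Lemma 4, the kernel $V(x+a)$ has finite rank on $O\times\mathbb R^d$ for some ball $O$. So the translates $V(x+\cdot)$, $x\in O$, span a finite-dimensional space. That space contains all derivatives of these translates. Hence, for each $i$, a nonzero polynomial in $\partial_i$ annihilates $V$. It follows that

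$$V(x)=\sum_\zeta P_\zeta(x)e^{\zeta\cdot x}$$

for finitely many frequencies $\zeta\in\mathbb C^d$ and nonzero polynomials $P_\zeta$.

*Step 2: a second finiteness condition.* The operators $\partial_i$ are tangent, and $p$ is a weak limit of members. Also,

$$\big(\mathrm{ad}_{\mathcal F_p}^{\,j}\partial_i\big)p=-p\,\mathcal L_p^j\partial_iV.$$

By Lemma 1, the functions $(\Delta-X_V)^j\partial_iV$ span a finite-dimensional space. Together they therefore involve finitely many frequencies and have bounded degree.

*Step 3: all frequencies are imaginary.* Otherwise let $a\ne0$ have the largest norm among the vectors $\mathrm{Re}\,\zeta$. Let $u$ be the sum of the terms of $V$ with $\mathrm{Re}\,\zeta=a$. This is a nonzero real function.

A sum of at most $j+1$ vectors of norm at most $|a|$ equals $(j+1)a$ only if there are $j+1$ of them and all equal $a$. So the terms of $\mathcal L_p^j\partial_iV$ whose frequency has real part $(j+1)a$ add up to $(-X_u)^j\partial_iu$. By Step 2, this vanishes for large $j$.

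Every solution of $\dot x=\nabla u(x)$ is therefore polynomial in $t$. So is $u(x(t))$, whose derivative is $|\dot x|^2$. Start at a point where $u\ne0$. Then

$$\sum_{\mathrm{Re}\,\zeta=a}P_\zeta(x(t))\,e^{\zeta\cdot x(t)}$$

is a nonzero polynomial. Exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C[t]$. Hence some $\zeta\cdot x(t)$ is constant, and so is its real part $a\cdot x(t)$.

Thus $a\cdot\nabla u=0$ on the dense set $\{u\ne0\}$, and so everywhere. But the coefficient of $e^{\zeta\cdot x}$ in $a\cdot\nabla u$ is $(a\cdot\zeta)P_\zeta+a\cdot\nabla P_\zeta$. This is nonzero because $\mathrm{Re}(a\cdot\zeta)=|a|^2$, a contradiction.

*Step 4: all frequencies vanish.* Otherwise let $i\omega\ne0$ have the largest norm, and let $P$ be the top homogeneous part of $P_{i\omega}$. By induction, the coefficient of $e^{i(j+1)\omega\cdot x}$ in $\mathcal L_p^j(\omega\cdot\nabla V)$ has top part $i\,j!\,|\omega|^{2j+2}P^{j+1}\ne0$. This contradicts Step 2.

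*Step 5: $V$ is quadratic.* Suppose the polynomial $V$ has top part $U$ of degree at least three. Apply Lemma 3 with $h=x_*\cdot\nabla U$. The top part of $\mathcal L_p^j(x_*\cdot\nabla V)$ is $(-X_U)^jh$, whose degree is unbounded. This again contradicts Step 2. So $V$ has degree at most two, and integrability makes $p$ Gaussian. □

### A.2. Proof for Two Targets

**Proof of Theorem 2.** Let $f=\log(p'/p)$ and $H=\nabla^2f$. By analyticity, $\Omega=\{x:\det H(x)\ne0\}$ is open and dense.

*Step 1: $f$ is polynomial along its normal lines.* Define

$$G(r,x)=f(x+r\nabla f(x)).$$

By Lemma 2(b), the Taylor coefficients of $G$ at $r=0$ span a finite-dimensional space. Let $\beta_1,\dots,\beta_k$ be a basis. Any linear relation among point evaluations that holds on this space holds for $G(r,\cdot)$ at small $r$, and hence at all $r$ by analyticity. Therefore

$$G(r,x)=\sum_{i=1}^k\alpha_i(r)\beta_i(x),$$

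with each $\alpha_i$ analytic on $\mathbb R$. Wherever the inverse exists, the chain rule gives

$$\partial_rG=\nabla f(x)^\top(I+rH(x))^{-1}\nabla_xG.$$

Evaluate this at points $x_1,\dots,x_k\in\Omega$ for which $[\beta_i(x_j)]$ is invertible. We obtain a system $\alpha'=K(r)\alpha$ with $K$ rational. The poles of $K$ are real because each $H(x_j)$ is symmetric. Moreover $K(r)=O(1/|r|)$ at infinity because each $H(x_j)$ is invertible.

The function $\alpha$ is holomorphic near the real axis, and the system continues it to both half-planes. So it is entire. Grönwall's inequality along rays gives polynomial growth. Hence $\alpha$ is a polynomial, say of degree at most $n$.

*Step 2: $f$ is quadratic.* Let $G_j(r,x)=(\nabla^jf)(x+r\nabla f(x))$. Then

$$G_{j+1}=(I+rH)^{-1}\nabla_xG_j,$$

where the matrix acts on the new index. Suppose that on $\Omega$, $G_j$ is a polynomial in $r$ of degree at most $n-j$. Its coefficients are smooth in $x$ by interpolation. So $G_{j+1}$ is rational in $r$, has no nonreal poles, and is $O(|r|^{n-j-1})$. It is also continuous on $\mathbb R$, so it is a polynomial of degree at most $n-j-1$.

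By induction $G_{n+1}=0$. Setting $r=0$ shows that $f$ is a polynomial. If its degree exceeded two, Lemma 3 with both $U$ and $h$ equal to its top part would contradict Lemma 2(d).

Thus $H$ is constant and definite. After a rigid motion, and exchanging $p$ and $p'$ if necessary,

$$f=\tfrac12\sum_i\lambda_ix_i^2+\text{const},\qquad\lambda_i>0.$$

*Step 3: $V=-\log p$ is a polynomial.* The tangent operator $B$ from Lemma 2 is now $\sum\lambda_ix_i\partial_i$ plus a constant. Hence

$$\mathrm{ad}_B\,\partial_i^2=-2\lambda_i\partial_i^2,\qquad \mathrm{ad}_B\big((\partial_ix^\gamma)\partial_i\big)=(\lambda\cdot\gamma-2\lambda_i)(\partial_ix^\gamma)\partial_i.$$

Let $R(t)=\prod_i(t+2\lambda_i)$, and recall that $\mathcal F_p=\Delta+\nabla V\cdot\nabla+\Delta V$. For every polynomial $S$, the operator $(RS)(\mathrm{ad}_B)\mathcal F_p$ is tangent and has order at most one.

By Lemma 2(a), some $S\ne0$ makes its first-order symbol vanish at $\xi=\nabla f(x)$. Write $V=\sum V_\gamma x^\gamma$ near zero. The coefficient of $x^\gamma$ in that symbol is

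$$V_\gamma\sum_i\gamma_i\lambda_i\,(RS)(\lambda\cdot\gamma-2\lambda_i)=0.$$

For large $|\gamma|$, every argument exceeds the real roots of $RS$. The nonzero summands then share a sign, so $V_\gamma=0$. By analyticity $V$ is a polynomial.

*Step 4: $V$ is quadratic.* Suppose $V$ has top part $U$ of degree at least three. The form $h=\frac12\sum\lambda_ix_i^2$ is nonzero at $x_*$. By Lemma 3, the polynomials $\mathcal L_p^jf$ have unbounded degree, contradicting Lemma 2(c). So $p$ and $p'=pe^f$ are Gaussian. □

## B. Proofs for the realizable setting

### B.1. Proof of Necessity in Theorems 3 and 4

We work on a complete connected Riemannian manifold $M$ and specialize at the end.

*Step 1: the family is exponential.* Let $W$ be spanned by $1$ and all log-ratios of members. Let $S_\phi=\mathrm{span}\{\partial_{\phi_i}\log q_\phi\}$. By (1) and (3),

$$\mathcal L_{q_\phi}W\subseteq S_\phi.\tag{5}$$

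For members $q,q'$ we have

$$\Gamma(\log(q/q'),g)=\mathcal L_qg-\mathcal L_{q'}g.\tag{6}$$

So Lemma 4 gives a ball $O$ on which $W$ is finite-dimensional. A solution of $\mathcal L_qg=0$ that vanishes on a ball vanishes on $M$ (Aronszajn, 1957). Thus $g\mapsto(\mathcal L_qg,g|_O)$ is injective, and $W$ is finite-dimensional.

Scores are limits of difference quotients in $W$, so $S_\phi\subseteq W$. Equations (5) and (6) now give

$$\mathcal L_qW\subseteq W,\qquad\Gamma(W,W)\subseteq W.\tag{7}$$

The first inclusion extends to every density proportional to $qe^g$ with $g\in W$.

Choose finitely many members whose log-ratios span $W$ modulo constants, and let $\mu$ be their normalized geometric mean. By Hölder's inequality, $e^{\epsilon g}$ is $\mu$-integrable for each $g\in W$ and small $|\epsilon|$.

If $T$ is a vector of basis functions, then (7) gives $|\nabla T|^2\le C(1+|T|)$. Hence $(1+|T|^2)^{1/4}$ is Lipschitz. Elements of $W$ therefore grow at most quadratically with distance, and their gradients grow at most linearly.

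*Step 2: a distinguished zero set.* Let $W_+$ be the span of the nonnegative elements of $W$. By polarization it contains $\Gamma(W,W)$. We find $f\in W$, $f\ge0$, whose zero set $Z$ is nonempty and such that

$$\text{every element of }W_+\text{ is constant on }Z.\tag{8}$$

If $W_+$ contains only constants, take $f=0$. Otherwise choose a basis $1,T_1,\dots,T_k$ of $W_+$ with $T_i\ge0$, and let $\mathcal C$ be the closed convex hull of $T(M)$. A nonempty closed convex set containing no line has an exposed point (Rockafellar, 1970, Corollary 18.5.3 and Theorem 18.6). So some affine function $\ell\ge0$ on $\mathcal C$ vanishes at exactly one point $c_0$. Take $f=\ell(T)$. It remains to show that $c_0\in T(M)$.

We have $[\Gamma(T_i,T_j)]=Q(T)$ for an affine matrix function $Q$, which is positive semidefinite on $\mathcal C$. Define $\bar T(x_1,\dots,x_n)=\frac1n\sum_lT(x_l)$ on $M^n$. Then

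$$d\bar T\,d\bar T^*=Q(\bar T)/n.$$

No nontrivial combination of the $T_i$ is constant. So for some $n$, some value $c_1$ of $\bar T$ has $Q(c_1)\succ0$. On the segment $c_t=(1-t)c_0+tc_1$ we have $Q(c_t)\succeq tQ(c_1)$.

Lift this segment to $M^n$ from $t=1$ toward $t=0$, using the minimum-norm velocity. The speed is $O(t^{-1/2})$, so the lift has finite length. By completeness it reaches a point with $\bar T=c_0$. Since $c_0$ is extreme, each coordinate of that point has $T=c_0$.

*Step 3: the squared distance to $Z$ lies in $W$.* By (7), the Hamilton–Jacobi equation

$$\dot f_t=-\tfrac12\Gamma(f_t,f_t),\qquad f_0=f,$$

is an ODE in $W$. Along any path, $\frac{d}{ds}f_s(x_s)\le\frac12|\dot x_s|^2$, with equality when $\dot x_s=\nabla f_s(x_s)$. The latter equation can be solved backward from any endpoint, because gradients grow at most linearly. This proves the Hopf–Lax formula

$$f_t(x)=\min_{x'}\Big[f(x')+\frac{\mathrm{dist}(x,x')^2}{2t}\Big].$$

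In particular $0\le f_t\le f$, so the ODE has a solution for all $t\ge0$. As $t\to\infty$, the minimizers stay in a compact ball and accumulate in $Z$. Hence $tf_t$ converges pointwise to

$$e=\tfrac12\,\mathrm{dist}(\cdot,Z)^2.$$

So $e\in W$, and in particular $e$ is smooth.

*Step 4: normal coordinates.* Every shortest geodesic from $Z$ to $x$, parameterized on $[0,1]$, has final velocity $\nabla e(x)$. It is therefore unique and depends smoothly on $x$. Its starting point defines a smooth retraction of $M$ onto $Z$. The image of a smooth retraction of a connected manifold is a connected submanifold (Kolář et al., 1993, Theorem 1.13).

The initial velocity of this geodesic is a smooth right inverse of the normal exponential map of $Z$. Its image is open because the dimensions agree. It is closed because it is the fixed-point set of a continuous map. So the normal exponential map is a diffeomorphism.

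Write points of $M$ as $(w,y)$, with $w\in Z$ and $y$ in the $d_1$-dimensional normal space at $w$. Then $e=|y|^2/2$ and $X_e=y\cdot\partial_y$.

*Step 5: $W$ is quadratic on each fiber.* Since $X_e$ preserves $W$, so do the dilations $g(w,y)\mapsto g(w,cy)$ for $c>0$. Expanding as $c\to0$ shows that each homogeneous Taylor term of $g$ in $y$ belongs to $W$. Terms of degree above two vanish by the growth bound.

The remainder is an element $g'\in W$ that vanishes to infinite order on $Z$. So $\exp(-tX_e)g'$ decays faster than every exponential. In a finite-dimensional space this forces $g'=0$. Thus $W=W_0\oplus W_1\oplus W_2$, where

$$g(w,y)=g_0(w)+a_g(w)\cdot y+\tfrac12y^\top A_g(w)y.$$

Identify $W_1$ and $W_2$ with their coefficient fields. Reading off the lowest Taylor terms of $\Gamma(g,h)$, and using (7) and (8), gives

$$A_gA_h+A_hA_g\in W_2,\qquad A_ga_h\in W_1,\qquad a_g\cdot a_h\text{ is constant on }Z.\tag{9}$$

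All positive powers of $A_g$ lie in $W_2$, so one nonzero polynomial annihilates $A_g(w)$ for every $w$. Since $Z$ is connected, the spectrum of $A_g(w)$, with multiplicities, does not depend on $w$. By (9), neither does $a_g^\top A_g^ja_g$. Consequently

$$\int\exp\big(a_g(w)\cdot y+\tfrac12y^\top A_g(w)y\big)\,dy\quad\text{does not depend on }w.\tag{10}$$

*Step 6: the fibers are Gaussian.* Write $\mu=\rho(w,y)\,dw\,dy$. The function $\mathcal L_\mu e$ is the divergence of $\nabla e$ with respect to $\mu$, so

$$\mathcal L_\mu e=d_1+y\cdot\partial_y\log\rho\in W.$$

Integrating along rays gives $\log\rho(w,y)-\log\rho(w,0)\in W_1\oplus W_2$. By (10), the $w$-marginal of $\mu$ is $\nu\propto\rho(w,0)\,dw$.

Set $\mu_0=\nu(dw)\,\mathcal N(dy;0,I)$. Every member equals $e^g\mu_0$ for some $g\in W$, and $\mathcal L=\mathcal L_{\mu_0}$ preserves $W$. All elements of $W$ have moments of every order under $\mu_0$. Together with (7) and distance cutoffs, this justifies the integrations by parts below.

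*Step 7: the remaining statistics are Gaussian.* Expectations are now under $\mu_0$. Let $g\in W_0$ have mean zero, and put $h=e-d_1/2$. Since $\Gamma(h,g)=0$,

$$\mathbb E[h\,\Gamma(g,g)]=-\mathbb E[h\,g\,\mathcal Lg].$$

For any $g'\in W$, the conditional mean $\mathbb E[hg'\mid w]=\frac12\mathrm{tr}A_{g'}$ is constant. So the right side is zero, and the quadratic part of $\Gamma(g,g)$ is traceless. Since $\Gamma(g,g)\ge0$, its quadratic and linear parts vanish. By (8) it is constant.

We can therefore choose a basis $z=(z_1,\dots,z_{d_2})$ of the mean-zero part of $W_0$ with $\Gamma(z_i,z_j)=\delta_{ij}$. The entries of $\mathbb E[\mathcal Lz\mid w]$ lie in $W_0$ and have mean zero, so $\mathbb E[\mathcal Lz\mid w]=-Kz$ for a constant matrix $K$. Integration by parts gives Stein's identity

$$\mathbb E[\nabla\chi(z)]=K\,\mathbb E[z\,\chi(z)]$$

for smooth Lipschitz $\chi$. Linear $\chi$ shows that $K^{-1}=\mathrm{Cov}(z)$. Taking $\chi(z)=e^{it\cdot z}$ then shows that $z\sim\mathcal N(0,K^{-1})$.

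*Step 8: conclusion on a manifold.* Fix $w_0\in Z$, and let $\mathcal J=\{A_g(w_0):g\in W\}$, $\mathcal M=\{a_g(w_0):g\in W\}$ and $\Sigma_0=K^{-1}$. By (9) and $A_e=I$, these define a Jordan family.

Replace each $g\in W$ by the function of $(y,z)$ obtained by freezing $a_g$ and $A_g$ at $w_0$. By (10) and Step 7, the joint Laplace transform of $W$ under $\mu_0$ equals that of the frozen functions under $\mathcal N(0,I)\otimes\mathcal N(0,\Sigma_0)$. Their joint laws therefore agree, and they still agree after exponential tilting. This defines $\tilde q_\phi$. It has the form (4), since the inverse of a matrix is a polynomial in that matrix.

In particular, $W$ has all moments under each $q_\phi$. Integration by parts shows that $\mathcal L_{q_\phi}$ annihilates only the constants in $W$, so it maps $W$ onto its mean-zero subspace. By (5), the map $\phi\mapsto\log(q_\phi/\mu_0)\in W/\mathbb R$ is a submersion. Its image is open, which proves Theorem 4.

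*Step 9: conclusion in $\mathbb R^d$.* Let $w,w'\in Z$, and let $y$ be normal at $w$. Step 4 gives $|w+ty-w'|\ge|ty|$ for all real $t$, so $y\perp w-w'$. Thus $Z$ lies in its affine tangent space at $w$. It is open and closed there, so it equals that space.

Each $z_i$ is affine. Indeed, $|\nabla z_i|=1$ forces its gradient curve through $x$ to be a straight line $x+tn$, on which $z_i$ increases at unit rate. Let $t\to\pm\infty$ in

$$|z_i(x')-z_i(x)-t|\le|x'-x-tn|$$

to obtain $z_i(x')-z_i(x)=n\cdot(x'-x)$.

Complete $z$ to orthonormal coordinates $(z,u)$ on $Z$. Then $\mathcal Lz=\nabla_z\log\nu$ does not depend on $y$, so it equals $-Kz$. Hence $\nu=\mathcal N(z;0,\Sigma_0)\,\pi(u)$ for some density $\pi$, and the family is an open subset of (4). □

### B.2. Proof of Sufficiency in Theorem 3

The matrix $\Sigma=\Pi(AA^\top)$ is positive definite. Indeed, if $P$ is its spectral projection for an eigenvalue $\lambda$, then $P\in\mathcal J$ and $\lambda\,\mathrm{tr}P=\mathrm{tr}(PAA^\top)>0$. Every positive definite element of $\mathcal J$ arises this way, from its square root.

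Let the target have parameters $m^*$, $b^*$ and covariance $\Lambda^{-1}\in\mathcal J$. Put $E=\Lambda-\Sigma^{-1}\in\mathcal J$. The covariance part of the differential of the KL divergence is

$$\tfrac12\mathrm{tr}(E\,d\Sigma)=\tfrac12\mathrm{tr}\big(E\,d(AA^\top)\big).$$

Since $\Lambda\mathcal M\subseteq\mathcal M$, the gradient flow is

$$\dot m=-\Lambda(m-m^*),\qquad\dot b=-\Sigma_0^{-1}(b-b^*),\qquad\dot A=-EA.$$

The map $Y\mapsto EY+YE$ is self-adjoint and preserves $\mathcal J$, so it commutes with $\Pi$. Therefore

$$\dot\Sigma=-(E\Sigma+\Sigma E)=2I-\Lambda\Sigma-\Sigma\Lambda.$$

These are the mean and covariance equations of the Ornstein–Uhlenbeck process that LD induces on $(y,z)$. The covariance $\Sigma_0$ and the factor $\pi$ are stationary. Finally, $\Sigma_t$ stays positive definite for all $t\ge0$, so the linear equation $\dot A=-E_tA$ has a global invertible solution. □
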